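\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\A{\mathcal{A}}
\def\LL{\mathcal{L}}

\begin{document}

\title[A counting proof of Bowen's equation]{A counting proof of Bowen's equation for induced invariance pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a discrete-time control system with a fixed invariant partition and a positive scaling function, Yang, Chen, Yang and Zhou showed that the induced invariance pressure solves Bowen's equation for the upper capacity invariance pressure. We give a short counting proof. At the root of the equation, the normalized induced partition sum is at least $1$ and grows at most subexponentially. This also shows that the upper limit defining the induced pressure is a limit, and their critical exponent formula follows by the root test. We include self-contained proofs of their Bowen's equation for BS invariance dimension and of their variational principle for compact sets and clopen partitions.
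\end{abstract}
\keywords{Control systems; Bowen's equation; induced invariance pressure; BS invariance dimension; variational principle}
\subjclass[2020]{37B40, 37D35, 93C55}
\maketitle

\section{Introduction}

Topological entropy and pressure can be defined by counting orbit segments of one length or, following Bowen \cite{b73}, by covering a set with segments of varying lengths; see \cite{p97}. Bowen \cite{b79} also expressed the Hausdorff dimension of a quasi-circle as the zero of a pressure function, and identities of this kind now carry his name. Such equations hold for the BS dimension of Barreira and Schmeling \cite{bs00} and for the induced pressure of Jaerisch, Kesseb\"ohmer and Lamei \cite{jkl14}. In both quantities, the length of an orbit segment is measured by a positive scaling function.

For control systems, the corresponding theory starts from topological feedback entropy \cite{nemm04}, invariance entropy \cite{ck09} and invariance pressure \cite{csc19}. Dimension-type and measure-theoretic versions on invariant partitions were developed in \cite{zh19,whs19}. Yang, Chen, Yang and Zhou \cite{ycyz} added the induced invariance pressure and the BS invariance dimension, and proved four theorems about them. The purpose of this paper is to simplify the proof of the central one, Theorem \ref{thm2}. We prove all four, with the hypotheses and numbering of \cite{ycyz}.

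Throughout, $\varSigma=(\N,X,U,\mathcal U,\phi)$ is a discrete-time control system, $Q$ is a non-empty controlled invariant set, and $\C=(\A,\tau,\nu)$ is an invariant partition of $Q$. The first two theorems concern the $\psi$-induced invariance pressure $P_{inv,\psi}$, the tail sums $R_{inv,\psi,T}$ and the upper capacity invariance pressure $P_{inv}$, which are defined in Section 3.

\begin{thm}\label{thm1}
If $\varphi,\psi\in C(U,\R)$ and $\psi>0$, then
$$P_{inv,\psi}(\varphi,Q,\C)=\inf\Big\{\beta\in\R:\limsup_{T\to\infty}R_{inv,\psi,T}(\varphi-\beta\psi,Q,\C)<\infty\Big\}.$$
\end{thm}

\begin{thm}\label{thm2}
If $\varphi,\psi\in C(U,\R)$ and $\psi>0$, then the equation
$$P_{inv}(\varphi-\beta\psi,Q,\C)=0$$
has exactly one solution, namely $\beta=P_{inv,\psi}(\varphi,Q,\C)$. Moreover, the upper limit defining $P_{inv,\psi}(\varphi,Q,\C)$ is a limit.
\end{thm}

The proof in \cite{ycyz} follows the scheme of \cite[Theorem 2.4, Corollaries 2.8 and 2.10]{jkl14} and \cite[Section 3]{xc15}. It first establishes Theorem \ref{thm1}, by rounding the sums of $\psi$ to a grid, extracting a sparse sequence of times for one inequality and regrouping a series for the other. Two more inequalities then identify the critical exponent with the root. Recently Nan \cite[Propositions 4.3 and 4.4]{n26} compared the induced pressure directly with the root, for random dynamical systems. The lower bound there uses the variational principle, the ergodic theorem and the Brin--Katok formula.

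We work only at the root $\beta$. Put $f=\varphi-\beta\psi$, and let $\Gamma_T$ consist of the orbit addresses stopped just before their $\psi$-sum exceeds $T\tau$. With $Sf(w)$ the sum of $f$ along the control coded by an admissible word $w$, the proof is the chain
$$1\ \le\ \sum_{w\in\Gamma_T}e^{Sf(w)}\ \le\ \sum_{|w|\le T/\min\psi}e^{Sf(w)}\ =\ e^{o(T)}.$$
The first inequality holds because every long address begins with a word of $\Gamma_T$, so a sum below $1$ would make the pressure of $f$ negative. The second is an inclusion of index sets. No grid, subsequence, critical exponent or measure is involved. The existence of the limit, which is not asserted in \cite{ycyz}, comes with the chain, and Theorem \ref{thm1} becomes a corollary.

The ingredients have classical sources. The families $\Gamma_T$ are Moran-type covers \cite{p97}. The counting behind the first inequality is the kind used by Furstenberg \cite{f67}, Bowen \cite{b73} and Falconer \cite{f88} to compare covers of varying and of fixed length; for control systems such a comparison is in \cite{zh19}. The upper estimate is essentially that of \cite[Proposition 4.3]{n26}. The simplification comes from applying this counting to $\Gamma_T$ at the root. It uses that a suffix of an address is an address, so it does not extend to the arbitrary collections of words allowed in \cite{jkl14}.

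The other two theorems concern the Pesin--Pitskel invariance pressure $P_\C$, the BS invariance dimension $\dim_\C^{BS}$ and its measure-theoretic counterpart $\underline h_{\mu,inv}$, which are defined in Section 4. We write $M(Q)$ for the Borel probability measures on $Q$.

\begin{thm}\label{thm3}
If $Z\subset Q$ is non-empty and $\varphi\in C(U,\R)$ is positive, then the equation $P_\C(-t\varphi,Z,Q)=0$ has exactly one solution, namely $t=\dim_\C^{BS}(\varphi,Z,Q)$.
\end{thm}

\begin{thm}\label{thm4}
Suppose that the members of $\A$ are clopen in $Q$. If $K\subset Q$ is non-empty and compact and $\varphi\in C(U,\R)$ is positive, then
$$\dim_\C^{BS}(\varphi,K,Q)=\sup\{\underline h_{\mu,inv}(\varphi,Q,\C):\mu\in M(Q),\ \mu(K)=1\}.$$
\end{thm}

The usual proof of Theorem \ref{thm3} \cite{bs00,ycyz} is already short, and we only rearrange it. For Theorem \ref{thm4}, the proof in \cite{ycyz} follows \cite{fh12,wc12,whs19}: it introduces a weighted dimension, shows that it equals the unweighted one, and applies the Hahn--Banach theorem. We replace these three steps by a telescoping sum and a weak$^*$ limit, adapting a known device for Frostman's lemma on the line. No result of the papers cited above is used in any of our proofs.

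Section 2 describes the setting in terms of words. Section 3 proves Theorems \ref{thm2} and \ref{thm1}, and Section 4 proves Theorems \ref{thm3} and \ref{thm4}.

\section{The setting: control systems and admissible words}

This section fixes the notation and records why the equations above have unique solutions.

Let $X$ be a metric space, $U$ a compact metric space, and $F:X\times U\to X$ a map such that each $F_u=F(\cdot,u)$ is continuous. The control system $\varSigma$ is
$$x_{n+1}=F(x_n,u_n),\qquad n\in\N=\{0,1,\dots\},$$
with control sequences $\mathcal U\subset U^{\N}$ and solutions $\phi(k,x,\omega)=F_{\omega_{k-1}}\circ\dots\circ F_{\omega_0}(x)$. A compact set $Q\subset X$ is \emph{controlled invariant} if each of its points can be kept in $Q$ forever by some $\omega\in\mathcal U$. An \emph{invariant partition} $\C=(\A,\tau,\nu)$ consists of a Borel partition $\A=\{A_1,\dots,A_q\}$ of $Q$, an integer $\tau\ge1$, and controls $\nu(A_i)\in U^\tau$ with $\phi(j,A_i,\nu(A_i))\subset Q$ for $0\le j\le\tau$.

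Define $g:Q\to Q$ by $g(x)=\phi(\tau,x,\nu(A_i))$ for $x\in A_i$. The \emph{address} of $x$ of length $n$ is the word $x|_n=i_0\dots i_{n-1}$ with $g^jx\in A_{i_j}$ for $0\le j<n$. The sets of \emph{admissible words} are
$$\LL^n=\{x|_n:x\in Q\},\qquad \LL=\bigcup_{n\ge0}\LL^n,$$
where $\LL^0$ consists of the empty word. A word $w\in\LL^n$ has length $|w|=n$ and \emph{cylinder} $[w]=\{x\in Q:x|_n=w\}$. The map $g$ is continuous on each $A_i$. Hence cylinders are Borel, and they are clopen in $Q$ if the $A_i$ are. If $uv=x|_n$, then $v=(g^{|u|}x)|_{|v|}$, so
\begin{equation}\label{suffix}
uv\in\LL\quad\Longrightarrow\quad v\in\LL.
\end{equation}

For $f\in C(U,\R)$ and $w=i_0\dots i_{n-1}$, let $Sf(w)$ be the sum of $f$ over the $n\tau$ entries of the concatenated control $\nu(A_{i_0})\cdots\nu(A_{i_{n-1}})$. It is linear in $f$, and
\begin{equation}\label{add}
Sf(uv)=Sf(u)+Sf(v),\qquad |w|\tau\min f\le Sf(w)\le|w|\tau\max f.
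\end{equation}
We write $\|f\|=\max|f|$. In \cite{ycyz}, the objects $x|_n$, $[x|_n]$ and $Sf(x|_n)$ are denoted by $\C_{[0,n)}(x)$, $Q_n(x,\C)$ and $S_{n\tau}f(\omega_{\C_{[0,n)}(x)})$.

For $Y\subset Q$, a set $E\subset Y$ is \emph{$(\C,n,Y)$-separated} if $x\mapsto x|_n$ is injective on $E$. A sum over such a set is largest when $E$ contains one point for each address occurring in $Y$. Thus
\begin{equation}\label{sep}
\max_E\sum_{x\in E}e^{Sf(x|_n)}=\sum_{w\in\{x|_n\,:\,x\in Y\}}e^{Sf(w)}.
\end{equation}

The following standard fact applies to both kinds of pressure.

\begin{lem}\label{root}
Let $P:C(U,\R)\to[-\infty,\infty]$ be non-decreasing, with $P(0)$ finite and $P(f+c)=P(f)+c$ for constants $c$. If $\varphi,\psi\in C(U,\R)$ and $\psi>0$, then $\beta\mapsto P(\varphi-\beta\psi)$ is strictly decreasing and has exactly one zero.
\end{lem}

\begin{proof}
Since $-\|f\|\le f\le\|f\|$, every $P(f)$ is finite. For $h>0$ we have $f-h\|\psi\|\le f-h\psi\le f-h\min\psi$, and so
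$$h\min\psi\le P(f)-P(f-h\psi)\le h\|\psi\|.$$
Taking $f=\varphi-\beta\psi$ shows that the function is continuous, strictly decreasing, and unbounded above and below.
\end{proof}

\section{Bowen's equation for the upper capacity pressure}

We recall the definitions in Subsection 3.1, prove a counting lemma in Subsection 3.2, and deduce Theorems \ref{thm2} and \ref{thm1} in Subsection 3.3.

\subsection{The induced pressure as a sum over words}

Let $\Lambda_n(f)$ be the quantity \eqref{sep} for $Y=Q$, that is, $\Lambda_n(f)=\sum_{w\in\LL^n}e^{Sf(w)}$.

\begin{df}
The \emph{upper capacity invariance pressure} of $f\in C(U,\R)$ is
$$P_{inv}(f,Q,\C)=\limsup_{n\to\infty}\frac1{n\tau}\log\Lambda_n(f).$$
\end{df}

Lemma \ref{root} applies to $P_{inv}$, because $\Lambda_n$ is non-decreasing in $f$, $\Lambda_n(f+c)=e^{cn\tau}\Lambda_n(f)$, and $1\le\Lambda_n(0)\le q^n$.

For a positive $\psi\in C(U,\R)$, $T>0$ and $n\ge0$, put
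\begin{align*}
X_n&=\{x\in Q:S\psi(x|_n)\le T\tau<S\psi(x|_{n+1})\},\\
Y_n&=\{x\in Q:S\psi(x|_n)>T\tau\}.
\end{align*}
As in \cite{ycyz}, $P_{inv,\psi,T}(f,Q,\C)$ is the supremum of $\sum_n\sum_{x\in E_n}e^{Sf(x|_n)}$ over all choices of $(\C,n,X_n)$-separated sets $E_n$, and $R_{inv,\psi,T}(f,Q,\C)$ is defined likewise with $Y_n$ in place of $X_n$. Set
$$\Gamma_T=\{x|_n:n\ge0,\ x\in X_n\}.$$
Applying \eqref{sep} for each $n$ gives
\begin{align}
P_{inv,\psi,T}(f,Q,\C)&=\sum_{w\in\Gamma_T}e^{Sf(w)},\label{PT}\\
R_{inv,\psi,T}(f,Q,\C)&=\sum_{w\in\LL:\ S\psi(w)>T\tau}e^{Sf(w)}.\label{RT}
\end{align}

\begin{df}
The \emph{$\psi$-induced invariance pressure} of $\varphi\in C(U,\R)$ is
$$P_{inv,\psi}(\varphi,Q,\C)=\limsup_{T\to\infty}\frac1{T\tau}\log P_{inv,\psi,T}(\varphi,Q,\C).$$
\end{df}

\subsection{A lower bound for finite covers}

The cylinders in the next lemma are allowed to overlap.

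\begin{lem}\label{cover}
Let $\Gamma$ be a finite set of non-empty admissible words whose cylinders cover $Q$. If $P_{inv}(f,Q,\C)=0$, then $\sum_{u\in\Gamma}e^{Sf(u)}\ge1$.
\end{lem}

\begin{proof}
Call the sum $\theta$, and let $L=\max_{u\in\Gamma}|u|$. For $n\ge L$, every word of $\LL^n$ has the form $uv$ with $u\in\Gamma$, and $v\in\LL^{n-|u|}$ by \eqref{suffix}. Therefore
$$\Lambda_n(f)\le\sum_{u\in\Gamma}e^{Sf(u)}\Lambda_{n-|u|}(f)\le\theta\max_{1\le k\le L}\Lambda_{n-k}(f).$$
Suppose $\theta<1$, and choose $C$ so that $\Lambda_n(f)\le C\theta^{n/L}$ for $0\le n<L$. By induction the same bound holds for all $n$, since the right side above is at most $\theta\cdot C\theta^{(n-L)/L}$. Then $P_{inv}(f,Q,\C)\le(\log\theta)/(L\tau)<0$, a contradiction.
\end{proof}

\subsection{Proofs of Theorems \ref{thm2} and \ref{thm1}}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Lemma \ref{root} the equation has a unique solution $\beta$. Put $f=\varphi-\beta\psi$ and $m=\min\psi$, and let $T\ge\|\psi\|$.

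For each $x\in Q$, the sums $S\psi(x|_n)$ increase from $0$ to $\infty$, so $x$ lies in some $X_n$. Hence the cylinders of $\Gamma_T$ cover $Q$. One more letter adds at most $\|\psi\|\tau$ to $S\psi$, so
\begin{equation}\label{window}
T\tau-\|\psi\|\tau<S\psi(w)\le T\tau\qquad(w\in\Gamma_T).
\end{equation}
By \eqref{add}, this gives $1\le|w|\le T/m$ for $w\in\Gamma_T$. Lemma \ref{cover} now yields
$$1\le\sum_{w\in\Gamma_T}e^{Sf(w)}\le\sum_{1\le n\le T/m}\Lambda_n(f).$$
Since $P_{inv}(f,Q,\C)=0$, for each $\epsilon>0$ there is $C_\epsilon$ with $\Lambda_n(f)\le C_\epsilon e^{\epsilon n}$ for all $n$. The last sum is then at most $C_\epsilon(T/m)e^{\epsilon T/m}$, so the logarithm of the middle sum is $o(T)$. Finally, \eqref{PT}, \eqref{window} and $S\varphi=Sf+\beta S\psi$ give
\[
\log P_{inv,\psi,T}(\varphi,Q,\C)=\beta T\tau+\log\sum_{w\in\Gamma_T}e^{Sf(w)}+O(1)=\beta T\tau+o(T).\qedhere
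\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By \eqref{RT}, $R_{inv,\psi,T}(\varphi-\beta\psi,Q,\C)$ is obtained from the series
$$\sum_{w\in\LL}e^{S(\varphi-\beta\psi)(w)}=\sum_{n\ge0}\Lambda_n(\varphi-\beta\psi)$$
by omitting finitely many words. Its upper limit as $T\to\infty$ is therefore finite exactly when this series converges. By the root test, the series converges if $P_{inv}(\varphi-\beta\psi,Q,\C)$ is negative and diverges if it is positive. By Theorem \ref{thm2} and Lemma \ref{root}, these cases are $\beta>P_{inv,\psi}(\varphi,Q,\C)$ and $\beta<P_{inv,\psi}(\varphi,Q,\C)$ respectively.
\end{proof}

\section{Bowen's equation for the Pesin--Pitskel pressure}

Theorem \ref{thm3} is proved in Subsection 4.1 and Theorem \ref{thm4} in Subsection 4.2.

\subsection{Pressure and BS invariance dimension of subsets}

An \emph{$N$-cover} of $Z\subset Q$ is a set of admissible words, all of length at least $N$, whose cylinders cover $Z$. For $f,\varphi\in C(U,\R)$ with $\varphi>0$ and for $\lambda\in\R$, put
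\begin{align*}
M_\C(f,Z,Q,\lambda,N)&=\inf_\Gamma\sum_{w\in\Gamma}e^{-\lambda|w|\tau+Sf(w)},\\
R_\C(\varphi,Z,Q,\lambda,N)&=\inf_\Gamma\sum_{w\in\Gamma}e^{-\lambda S\varphi(w)},
\end{align*}
where $\Gamma$ runs over the $N$-covers of $Z$. Both quantities are non-decreasing in $N$; we drop $N$ from the notation to denote their limits. Raising $\lambda$ by $\epsilon>0$ multiplies every term by at most $e^{-\epsilon N\tau}$ in the first sum, and by at most $e^{-\epsilon N\tau\min\varphi}$ in the second. So each limit is $\infty$ below a critical value of $\lambda$ and $0$ above it.

\begin{df}
The critical value of $\lambda\mapsto M_\C(f,Z,Q,\lambda)$ is the \emph{Pesin--Pitskel invariance pressure} $P_\C(f,Z,Q)$. That of $\lambda\mapsto R_\C(\varphi,Z,Q,\lambda)$ is the \emph{BS invariance dimension} $\dim_\C^{BS}(\varphi,Z,Q)$.
\end{df}

\begin{proof}[Proof of Theorem \ref{thm3}]
By definition, $P_\C(\cdot,Z,Q)$ is non-decreasing and commutes with adding constants. Every $N$-cover of $Z$ is non-empty, and $\LL^N$ is an $N$-cover with at most $q^N$ words. Hence $0\le P_\C(0,Z,Q)\le(\log q)/\tau$. By Lemma \ref{root}, the function $t\mapsto P_\C(-t\varphi,Z,Q)$ has a unique zero $t^*$, and it is positive for $t<t^*$ and negative for $t>t^*$. Consequently
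$$R_\C(\varphi,Z,Q,t)=M_\C(-t\varphi,Z,Q,0)$$
equals $\infty$ for $t<t^*$ and $0$ for $t>t^*$. Thus $t^*=\dim_\C^{BS}(\varphi,Z,Q)$.
\end{proof}

\subsection{The variational principle}

\begin{df}
For $\mu\in M(Q)$ and a positive $\varphi\in C(U,\R)$, let
$$d_\mu(x)=\liminf_{n\to\infty}\frac{-\log\mu([x|_n])}{S\varphi(x|_n)}\in[0,\infty].$$
The \emph{measure-theoretic lower BS invariance pressure} of $\mu$ is
$$\underline h_{\mu,inv}(\varphi,Q,\C)=\int_Qd_\mu(x)\,d\mu(x).$$
\end{df}

The function $d_\mu$ is Borel, because the $n$th quotient is constant on cylinders of length $n$. We shall construct measures with the following form of Frostman's lemma.

\begin{lem}\label{frostman}
Let the members of $\A$ be clopen and let $K\subset Q$ be compact. Let $H$ be a finite, monotone, finitely subadditive function on the subsets of $Q$, with $H(\emptyset)=0$ and $H(K)>0$. Then there is $\mu\in M(Q)$ with $\mu(K)=1$ and
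$$\mu([w])\le H([w])/H(K)\qquad\text{for all }w\in\LL.$$
\end{lem}

\begin{proof}
We may assume $H(K)=1$. Given $n$, list the set $\{x|_n:x\in K\}$ in lexicographic order as $w_1,\dots,w_k$. Pick $x_j\in K\cap[w_j]$, and put $K_0=\emptyset$ and $K_j=K\cap([w_1]\cup\dots\cup[w_j])$. Since $H$ is monotone and $K_k=K$,
$$\mu_n=\sum_{j=1}^k\big(H(K_j)-H(K_{j-1})\big)\delta_{x_j}$$
is a probability measure on $K$. If $|w|\le n$, the words $w_j$ that begin with $w$ are consecutive, say those with $a<j\le b$ (take $a=b=0$ if there are none). Then $K_b\subset K_a\cup[w]$, and so
$$\mu_n([w])=H(K_b)-H(K_a)\le H([w]).$$
The Borel probability measures on the compact metric space $K$ form a weak$^*$ sequentially compact set, so a subsequence of $(\mu_n)$ converges to a probability measure $\mu$ on $K$. The inequality passes to $\mu$ because the indicator function of the clopen set $[w]$ is continuous.
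\end{proof}

\begin{rem}
We claim no novelty for this lemma. The proof transfers to words the folklore device of using the Hausdorff content of $K\cap(-\infty,t]$, for $K\subset\R$, as a distribution function. The increments of $H$ are those of Edmonds' greedy algorithm \cite{e70}. Other proofs of Frostman's lemma use repeated rescaling or weighted covers \cite[Chapter 8]{m95}, the max-flow min-cut theorem \cite[Chapter 3]{bp17}, or localized net contents together with an extension theorem \cite[Section 6]{ba26}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm4}]
Let $\mu\in M(Q)$ satisfy $\mu(K)=1$, and let $s<\underline h_{\mu,inv}(\varphi,Q,\C)$ be real. Then $d_\mu>s$ on a subset of $K$ of positive measure. Hence for some $N$ the set
$$E=\{x\in K:\mu([x|_n])\le e^{-sS\varphi(x|_n)}\text{ for all }n\ge N\}$$
has positive measure. For every $N$-cover $\Gamma$ of $K$,
$$\sum_{w\in\Gamma}e^{-sS\varphi(w)}\ge\sum_{w\in\Gamma:\ [w]\cap E\ne\emptyset}\mu([w])\ge\mu(E).$$
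So $R_\C(\varphi,K,Q,s)>0$, and $s\le\dim_\C^{BS}(\varphi,K,Q)$. This shows that the supremum is at most the dimension.

Conversely, let $s<\dim_\C^{BS}(\varphi,K,Q)$ be real. Choose $N$ with $R_\C(\varphi,K,Q,s,N)>0$, and put $H(Y)=R_\C(\varphi,Y,Q,s,N)$ for $Y\subset Q$. This function is monotone and vanishes on $\emptyset$. It is finite because $\LL^N$ is a finite $N$-cover of $Q$, and subadditive because the union of $N$-covers of two sets is an $N$-cover of their union. If $|w|\ge N$, then $\{w\}$ is an $N$-cover of $[w]$. Lemma \ref{frostman} therefore gives $\mu\in M(Q)$ with $\mu(K)=1$ and
$$\mu([x|_n])\le e^{-sS\varphi(x|_n)}/H(K)\qquad(x\in Q,\ n\ge N).$$
Since $S\varphi(x|_n)\to\infty$, we have $d_\mu\ge s$ everywhere, and $\underline h_{\mu,inv}(\varphi,Q,\C)\ge s$. Hence the supremum is at least the dimension.
\end{proof}

\end{document}
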